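# A Square-Root Threshold for Model Minimization in Unsupervised Tagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Model minimization asks for a dictionary-consistent tagging of a corpus with as few distinct tag bigrams as possible. For a corpus of $m$ tokens, Ravi, Vassilvitskii and Rastogi (2014) gave an $O(c\log m)$ approximation under an assumption, $c$-feasibility, on the choices their algorithm makes. We determine what can be guaranteed without such an assumption.

A deterministic greedy algorithm, which is easy to distribute, has ratio $10\sqrt m$ on every input, whereas the earlier algorithm can be off by $\Omega(m^{2/3})$. Our main result is that the exponent $1/2$ is optimal when the tagset is part of the input and may be much larger than $m$. Unless FPT = W[1], for no fixed $\varepsilon\in(0,1/4)$ can a polynomial-time algorithm distinguish corpora that need at most $m^{1/2+\varepsilon}$ bigrams from those that need at least $m^{1-\varepsilon}$. The same threshold holds for tag $g$-grams of every fixed order $g\ge2$.

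## 1 Introduction

A tagger can be trained from raw text and a dictionary of the tags each word may take (Merialdo, 1994). Ravi and Knight (2009) found that such training improves considerably if one first selects a smallest set of tag bigrams that explains the text. Their integer program is expensive to solve, and later work replaced it with greedy procedures (Ravi et al., 2010; Garrette and Baldridge, 2012).

Ravi et al. (2014) named this problem Minimum Label Cover and gave an approximation guarantee for it. Their MLC algorithm fixes tags one bigram at a time. They call it *$c$-feasible* if, after every iteration, the fixed tags are still consistent with a solution at most $c$ times the optimum. Under this assumption they obtain the ratio $O(c\log m)$. The parameter $c$ depends on the execution and is not bounded in advance, so the approximability of the problem itself was left open.

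In this work we show that the best polynomial-time ratio has exponent exactly $1/2$ in $m$, assuming FPT $\ne$ W[1] and placing no restriction on the tagset. The algorithm is elementary, and most of the paper is devoted to the lower bound.

### 1.1 Our Contributions

Let $k$ denote the optimal number of bigrams.

- We give a deterministic algorithm with ratio $O(\min\{\sqrt m,\ k\log^2(2+m/k^2)\})$ on every input (Theorem 1). It can be distributed using one global counter and no messages between neighboring words.

- We show that MLC has worst-case ratio $\Omega(m^{2/3})$, even with three words per sentence and two tags per word (Proposition 1).

- We prove that, for unrestricted tagsets and unless FPT = W[1], no polynomial-time algorithm has ratio $O(m^{1/2-\varepsilon})$ or $k^{1-\varepsilon}\operatorname{polylog} m$ for a fixed $\varepsilon>0$ (Theorem 2 and Corollary 1). Both exponents in our guarantee are therefore optimal.

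- We extend the $O(\sqrt m)$ guarantee and the conditional lower bound to $g$-gram models for every fixed $g\ge 2$ (Theorem 3).

## 2 Related Work

To our knowledge, the conditional bound of Ravi et al. (2014) is the only published approximation guarantee for the problem, and their reduction from Set Cover is the only lower bound. That reduction yields logarithmic hardness (Dinur and Steurer, 2014). Our algorithm is the classical greedy method for Set Cover (Johnson, 1974; Lovász, 1975) applied to single tags. It is close in spirit to the first phase of MIN-GREEDY (Ravi et al., 2010), which covers tokens by bigrams.

The problem differs from the Label Cover problem of complexity theory. There, constraints forbid certain pairs of values. Here any allowed tag may follow any other, and a bad pair costs only one more bigram. Known hardness results for constraint problems therefore do not apply directly.

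Our reduction builds on several earlier ideas. Marx (2013) created approximation gaps by making a solution commit to hash values that a small solution cannot explain in two ways. Guruswami et al. (2026) recently sharpened the consequences of his reduction. Karthik et al. (2019) used codes to obtain gaps from FPT $\ne$ W[1]. Comparing restrictions of a multivariate polynomial is a standard device in probabilistically checkable proofs (Arora and Safra, 1998). Using dispersers and extractors to sharpen an inapproximability exponent follows Zuckerman (2007). Finally, Dinur and Manurangsi (2018) proved nearly optimal hardness for 2-CSPs in terms of the number of variables, under the Exponential Time Hypothesis and with much larger alphabets. We work in the analogous regime.

## 3 Model

We use the formulation of Ravi et al. (2014). A corpus is a collection of nonempty sentences with $m$ tokens in total. Each token $w_{ij}$ comes with an explicit nonempty list $T_{ij}$ of allowed tags. Every sentence is preceded by the fixed tag *start* and followed by the fixed tag *end*. A *label* of a tagging is an ordered pair of adjacent tags, including the pairs at sentence boundaries.

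**Problem 1** (Minimum Label Cover). *Choose $t_{ij}\in T_{ij}$ for every token so that the number $\phi$ of distinct labels in the corpus is as small as possible.*

We write $k$ for the minimum of $\phi$, and $[n]$ for $\{1,\dots,n\}$. Every tagging has $\phi\le2m$. Running time is measured against the whole input, including the lists.

## 4 Algorithm

We first show how selecting bigrams greedily can fail, and then analyze the alternative.

### 4.1 The Worst Case of MLC

In each iteration, MLC picks a previously unselected label that is feasible at the largest number of adjacent pairs. It assigns the two tags at those pairs, resolving conflicts at random, and shrinks the lists of the assigned words to singletons.

**Proposition 1.** *There are corpora with three words per sentence and two tags per word on which every execution of MLC has ratio $\Omega(m^{2/3})$.*

*Proof.* Let $n\ge2$. For each $(a,b,a')\in[n]\times[2n]\times[n]$, create a sentence with the lists
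$$\{A_a,B^1_b\},\qquad\{M_{a,\lceil b/2\rceil},B^2_b\},\qquad\{C_{a'},B^3_b\}.$$
Then $m=6n^3$, and using only the $B$ tags shows that $k\le8n$. Each tag belongs to one position in the sentence, so MLC never meets a conflict.

The labels $(\mathit{start},A_a)$ and $(C_{a'},\mathit{end})$ have count $2n^2$, and selecting one does not change the counts of the others. Every other label contains a $B$ tag or an $M$ tag and has count at most $n^2$. Counts never increase. So the first $2n$ iterations assign $A$ tags to all first words and $C$ tags to all third words.

At this point the labels $(A_a,M_{a,j})$ have count $2n$, and all other unselected labels have count at most $n$. The former concern disjoint sets of sentences, so MLC selects all of them. Its output contains all $n^3$ labels $(M_{a,j},C_{a'})$, and its ratio is at least $n^2/8$. ∎

### 4.2 The Tag Cover Algorithm

Algorithm 1 ignores adjacency and tries only to use few tags.

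```
Input:  A corpus with a list of allowed tags for each token.
Output: A valid tagging.
Mark all tokens as untagged.
repeat
    Find a tag t allowed at the largest number of untagged tokens.
    Assign t to all of those tokens.
until every token is tagged
```
Algorithm 1: Tag Cover

**Theorem 1.** *On every input, Algorithm 1 runs in polynomial time and returns a tagging with*
$$\phi\le10\,k\sqrt m\qquad\text{and}\qquad\phi=O\big(k^2\log^2(2+m/k^2)\big).$$

*Proof.* An optimal tagging uses at most $k$ distinct tags, because the tag of each token is the first component of a label. This is the only property of $k$ that we use. It implies that some tag is always allowed at a $1/k$ fraction of the untagged tokens. Hence at most $me^{-j/k}$ tokens are untagged after $j$ iterations.

The first $j$ selected tags, together with *start* and *end*, form at most $j^2+2j$ labels. Any other label occurs at a pair containing a token that was tagged later, and each token lies in two pairs. So for every integer $j\ge0$,
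$$\phi\le j^2+2j+2me^{-j/k}.\tag{1}$$

Put $y=(k\sqrt m)^{1/2}\ge1$ and $j=\lceil y\rceil$. Then $j^2+2j\le y^2+4y+3\le8y^2$. Since $e^{-x}\le x^{-2}$ for $x>0$, the last term of (1) is at most $2mk^2/y^2=2y^2$. This gives the first bound. For the second, take $j=\lceil k\ln(2+m/k^2)\rceil$, which makes the last term at most $2k^2$. ∎

MLC may do better on inputs where $c$ is small. Running both algorithms and keeping the smaller model retains both guarantees.

## 5 Distributed Implementation

As in Ravi et al. (2014), let each token be a vertex of a Pregel computation (Malewicz et al., 2010). In one iteration, every untagged vertex adds its allowed tags to a global counter and reads back the most frequent tag, with ties broken by a fixed order. If that tag is in its list, the vertex adopts it and halts. Neighboring words exchange no messages.

There are at most $\lfloor k\ln m\rfloor+1$ iterations, since $me^{-j/k}<1$ by then. One may also stop after $\lceil\sqrt m\rceil$ iterations and tag the remaining tokens arbitrarily, without losing the ratio $10\sqrt m$. Indeed, if $k\le\sqrt m$, the proof of the first bound uses only the first $\lceil y\rceil\le\lceil\sqrt m\rceil$ iterations. If $k>\sqrt m$, every tagging has $\phi\le2m<2k\sqrt m$.

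## 6 Hardness of Approximation

**Theorem 2.** *Fix $\varepsilon\in(0,1/4)$. Unless FPT = W[1], no polynomial-time algorithm distinguishes instances of Problem 1 with $k\le m^{1/2+\varepsilon}$ from instances with $k\ge m^{1-\varepsilon}$. The tagset is unrestricted, but the sentences may be required to have at most $m^\varepsilon$ words.*

The proof passes through a problem with hard constraints. A *chain* of length $\ell$ over a set $\Sigma$ of *states* consists of sets $A_1,\dots,A_\ell\subseteq\Sigma$ and relations $R_t\subseteq A_t\times A_{t+1}$ for $t<\ell$. A *run* is a sequence of states $x_t\in A_t$ with $(x_t,x_{t+1})\in R_t$ for all $t<\ell$. A set $S\subseteq\Sigma$ *supports* the chain if it contains all the states of some run.

After some preliminaries, Section 6.2 builds chains for which the size of a common support is hard to approximate. Section 6.3 amplifies the gap until, in the negative case, a common support needs nearly as many states as there are chains. Section 6.4 turns chains into sentences so that a label violating a constraint is useful in very few sentences.

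### 6.1 Preliminaries

We reduce from Multicolored Clique, which is W[1]-hard (Fellows et al., 2009). Its input is a $\kappa$-partite graph $G$ with parts $V_1,\dots,V_\kappa$, edge set $E$ and $N$ vertices, where $\kappa\ge3$ is the parameter. The question is whether $G$ has a $\kappa$-clique.

Fix a multiple $D$ of $4$ with $D\ge30/\varepsilon$, and define the integer constants
$$d=D^D,\qquad r=2d,\qquad h=Dd/4,\qquad u=h+2d.$$
Hidden constants may depend on $D$ but not on $\kappa$. We write $f(\kappa)$ for a computable function that may change from one use to the next.

Let $q\ge2$ be the least power of two with $q^{\kappa^d}\ge N$, and let $\mathbb F$ be the field of size $q$. Then
$$N\le q^{\kappa^d}\le2^{\kappa^d}N,\qquad q\le2N.\tag{2}$$
We may assume that $q$ exceeds any prescribed computable function of $\kappa$. Otherwise $N\le f(\kappa)$, and exhaustive search solves the instance in time $f(\kappa)$. We refer to this assumption by saying that *$q$ is large*.

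The following lemma is used twice. For a set $U$ of strings and a string $z$, let $\operatorname{next}(U,z)$ be the set of symbols $x$ such that $zx$ is a prefix of a member of $U$.

**Lemma 1.** *Let $\Gamma$ be a finite alphabet, $n\ge1$ and $\lambda>0$, and let $S\subseteq\Gamma^n$ satisfy $|S|<\lambda^n$. There is a family $\mathcal X$ of at most $n|S|$ subsets of $\Gamma$, each of size less than $\lambda$, with the following property. For every nonempty $U\subseteq S$, some member of $U$ has a prefix $z$ of length less than $n$ such that $\operatorname{next}(U,z)\subseteq X$ for some $X\in\mathcal X$.*

*Proof.* Assume that $S$ is nonempty. Call a length-$a$ prefix of a member of $S$ *light* if fewer than $\lambda^{n-a}$ members of $S$ extend it, and *heavy* otherwise. The empty prefix is light and every full string is heavy. In particular, there are at most $n|S|$ light prefixes.

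For a light $z$ of length $a$, let $X_z=\{x:zx\text{ is heavy}\}$. Counting extensions gives $|X_z|\lambda^{n-a-1}<\lambda^{n-a}$, so $|X_z|<\lambda$. Let $\mathcal X$ consist of these sets. Given $U$, take a longest light $z$ among the prefixes of its members. Then $\operatorname{next}(U,z)\subseteq X_z$. ∎

### 6.2 From Cliques to Chains

A basic test for a clique visits all pairs of parts and asks for one edge between each pair, while remembering a hash of one vertex per part. Without a clique, passing the test requires a hash collision. We nest this test $D$ levels deep and repeat it $D$ times at each level. The hashes are stored as restrictions of polynomials, so that an intended state depends on just one coordinate of the hash seed.

Let $J=[D]^D$, so that $|J|=d$.

**Lemma 2.** *In time $f(\kappa)N^{O(1)}$ one can construct a state set $\Sigma_1$ and chains $C_\omega$ over $\Sigma_1$, one for each $\omega\in\mathbb F^J$, of a common length $\ell_1\le f(\kappa)$, such that:*

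*(a) if $G$ has a $\kappa$-clique, one set of at most $q^2$ states supports all the chains;*

*(b) otherwise, every set of fewer than $q^{D/4}$ states supports $C_\omega$ for at most half of the $\omega$.*

*Proof.* **Construction.** Consider formal polynomials over $\mathbb F$ in variables $(Z_\tau)_{\tau\in J}$, of degree less than $\kappa$ in each variable. There are $q^{\kappa^d}\ge N$ of them. Assign distinct ones $P_v$ to the vertices $v$. Given $\omega$ and $I\subseteq J$, write $Q[I]$ for the result of substituting $Z_\tau=\omega_\tau$ in $Q$ for all $\tau\in I$.

A state consists of edges $x_1,\dots,x_D\in E$ and polynomials $Q_{a,i}$ of the above kind, for $a\in[D]$ and $i\in[\kappa]$, such that some variable is absent from all the $Q_{a,i}$. By (2),
$$|\Sigma_1|\le N^{2D}\cdot d\cdot\big(q^{\kappa^{d-1}}\big)^{D\kappa}\le f(\kappa)N^{3D}.$$

The positions of $C_\omega$ are the tuples $p=(\tau_1,\pi_1,\dots,\tau_D,\pi_D)$ in lexicographic order, where $\tau_a\in[D]$ and $\pi_a$ is a two-element subset of $[\kappa]$. Thus $\ell_1=\big(D\binom\kappa2\big)^D$. Put $\tau(p)=(\tau_1,\dots,\tau_D)\in J$. A state is allowed at $p$ if, for every $a\in[D]$:

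1. no $Q_{a,i}$ involves $Z_{\tau(p)}$;
2. the edge $x_a$ joins the two parts named by $\pi_a$;
3. $Q_{a,i}=P_v[\{\tau(p)\}]$ whenever $v\in V_i$ is an endpoint of $x_a$.

Allowed states $(x,Q)$ and $(x',Q')$ at consecutive positions $p,p'$ are related if, for every $a\in[D]$:

4. $x_a=x'_a$ whenever $p$ and $p'$ share their first $2a$ entries;
5. $Q_{a,i}[\{\tau(p),\tau(p')\}]=Q'_{a,i}[\{\tau(p),\tau(p')\}]$ for all $i$ whenever $p$ and $p'$ share their first $2a-1$ entries.

All the sets and relations can be listed in the stated time.

**Part (a).** Let $v_1,\dots,v_\kappa$ be a clique with $v_i\in V_i$. At position $p$, let $x_a$ be the clique edge named by $\pi_a$, and let $Q_{a,i}=P_{v_i}[\{\tau(p)\}]$. All five conditions hold. This state depends only on $p$ and the single field element $\omega_{\tau(p)}$. So at most $\ell_1q\le q^2$ states are used over all $\omega$, as $q$ is large.

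**Part (b).** Put $\lambda=q^{1/4}$, and let $S\subseteq\Sigma_1$ have fewer than $\lambda^D$ states. Apply Lemma 1 to the set of edge tuples $(x_1,\dots,x_D)$ occurring in $S$. We obtain a family $\mathcal X$ of at most $D\lambda^D$ sets, each with fewer than $\lambda$ edges. This family does not depend on $\omega$.

For a string $\sigma$ over $[D]$ of length less than $D$ and for $j\in[D]$, let $I_{\sigma j}\subseteq J$ be the set of indices beginning with $\sigma j$. For $X\in\mathcal X$, define the following event on a uniformly random $\omega$.

> $\mathcal B(X,\sigma)$: for every $j\in[D]$ there are distinct vertices $v,v'$, both incident to edges of $X$, with $P_v[I_{\sigma j}]=P_{v'}[I_{\sigma j}]$.

We first bound its probability. Fix $j$ and $v\ne v'$, and regard $P_v-P_{v'}$ as a polynomial in the variables outside $I_{\sigma j}$. One of its coefficients is a nonzero polynomial in the variables of $I_{\sigma j}$, of total degree at most $d\kappa$. By the Schwartz–Zippel lemma, this coefficient vanishes at $\omega$ with probability at most $d\kappa/q$. There are at most $2\lambda^2$ pairs $\{v,v'\}$. The sets $I_{\sigma1},\dots,I_{\sigma D}$ are disjoint, so the conditions for different $j$ are independent. Hence
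$$\Pr[\mathcal B(X,\sigma)]\le(2\lambda^2d\kappa/q)^D=(2d\kappa)^D\lambda^{-2D}.$$
There are at most $d$ strings $\sigma$. So the union of all these events has probability at most $Dd(2d\kappa)^D\lambda^{-D}$, which is at most $1/2$ as $q$ is large.

It remains to show that one of the events occurs whenever $S$ supports $C_\omega$. Fix a run within $S$, and let $U$ be the set of its edge tuples. Lemma 1 gives $a\in[D]$, a prefix $z=(x_1,\dots,x_{a-1})$ seen at some position $p=(\tau_1,\pi_1,\dots,\tau_D,\pi_D)$, and $X\in\mathcal X$ with $\operatorname{next}(U,z)\subseteq X$. Let $\sigma=(\tau_1,\dots,\tau_{a-1})$. The positions sharing their first $2a-2$ entries with $p$ form an interval $W$. By condition 4, the first $a-1$ edges equal $z$ throughout $W$. Therefore the $a$-th edge lies in $X$ throughout $W$.

Fix $j\in[D]$, and let $W_j$ be the subinterval of $W$ on which entry $2a-1$ equals $j$. Every $p'\in W_j$ has $\tau(p')\in I_{\sigma j}$. By condition 5, the polynomial $Q_{a,i}[I_{\sigma j}]$ is therefore the same at all positions of $W_j$. Call it $\bar Q_i$.

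Every pair of parts occurs as entry $2a$ of some position in $W_j$. Choose one such position for each pair and take its $a$-th edge. This gives an edge of $X$ between every two parts. By condition 3, each endpoint $v\in V_i$ of these edges satisfies $P_v[I_{\sigma j}]=\bar Q_i$. If the edges met each part in only one vertex, they would form a $\kappa$-clique. So some part contains two distinct endpoints $v,v'$, and $P_v[I_{\sigma j}]=P_{v'}[I_{\sigma j}]$. Since $j$ was arbitrary, $\mathcal B(X,\sigma)$ occurs. ∎

### 6.3 Matching the Gap to the Number of Chains

Lemma 2 uses $q^d$ chains to force only $q^{D/4}$ states. We now bring these two quantities close together. We use the following special case of the explicit extractors of Guruswami, Umans and Vadhan (2009).

**Fact 1.** *For integers $n\ge2t\ge2$ there is a map $\operatorname{Ext}:\{0,1\}^n\times Y\to\{0,1\}^t$, computable in time $n^{O(1)}$ and with $|Y|\le n^{O(1)}$, that has the following property. If $\xi$ is uniform on a set of at least $2^{2t}$ strings and $\eta$ is independent and uniform on $Y$, then $\operatorname{Ext}(\xi,\eta)$ is within statistical distance $1/4$ of uniform.*

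**Lemma 3.** *In time $f(\kappa)N^{O(1)}$ one can construct a state set $\Sigma$ and chains $L_\xi$ over $\Sigma$, one for each $\xi\in\mathbb F^{2u}$, of a common length $\ell$ with $2\le\ell\le f(\kappa)(\log q)^{O(1)}$, such that:*

*(a) if $G$ has a $\kappa$-clique, one set of at most $q^{4d}$ states supports all the chains;*

*(b) otherwise, every set of fewer than $q^{2h}$ states supports $L_\xi$ for at most half of the $\xi$.*

*Proof.* **Construction.** Identify field elements with strings of $\log_2q$ bits. Fact 1 gives a map $\operatorname{Ext}:\mathbb F^{2u}\times Y\to\mathbb F^J$ with $|Y|\le(\log q)^{O(1)}$. Let $K_\xi$ be the concatenation of the chains $C_{\operatorname{Ext}(\xi,\eta)}$ over $\eta\in Y$, with all pairs of allowed states related at each junction. Its length is $\ell_2=|Y|\ell_1$. A set supports $K_\xi$ exactly when it supports all the pieces.

Write $A_t$ and $R_t$ for the sets and relations of $K_\xi$, and let $\Sigma=\Sigma_1^r$. The chain $L_\xi$ consists of $r$ nested copies of $K_\xi$. Its positions are the tuples $(t_1,\dots,t_r)\in[\ell_2]^r$ in lexicographic order, with allowed sets $A_{t_1}\times\dots\times A_{t_r}$. Suppose a position and its successor first differ at index $a$, so that $t_a$ increases by one. Two allowed states are then related if their first $a-1$ components are equal and their $a$-th components form a pair in $R_{t_a}$. As $r$ is constant, the length $\ell=\ell_2^r$ and the construction time are as stated.

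**Part (a).** Let $S_1$ be the set from Lemma 2(a). It contains a run $x_1,\dots,x_{\ell_2}$ of $K_\xi$. Placing $(x_{t_1},\dots,x_{t_r})$ at position $(t_1,\dots,t_r)$ gives a run of $L_\xi$. So $S_1^r$ supports every $L_\xi$, and it has at most $q^{2r}=q^{4d}$ states.

**Part (b).** First, a set $X\subseteq\Sigma_1$ with $|X|<q^{D/4}$ supports $K_\xi$ for fewer than $q^{2d}$ values of $\xi$. If not, draw $\xi$ uniformly from those values. Then $\operatorname{Ext}(\xi,\eta)$ always lies in $\{\omega:X\text{ supports }C_\omega\}$. This set has density at most $1/2$ by Lemma 2(b), contradicting Fact 1.

Now let $S\subseteq\Sigma_1^r$ have fewer than $q^{2h}=(q^{D/4})^r$ states, and apply Lemma 1 with $\lambda=q^{D/4}$. Suppose $S$ supports $L_\xi$, and let $U\subseteq S$ be the set of states of a run. We obtain $a\in[r]$, a prefix $z$ of length $a-1$ seen at some position $(t_1,\dots,t_r)$, and $X\in\mathcal X$ containing $\operatorname{next}(U,z)$.

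On the interval of positions beginning with $(t_1,\dots,t_{a-1})$, the first $a-1$ components remain equal to $z$. So the $a$-th component remains in $X$. This component is constant while the $a$-th index is fixed, and it follows $R_t$ when that index passes from $t$ to $t+1$. Its successive values thus form a run of $K_\xi$ within $X$.

Consequently, the number of $\xi$ for which $S$ supports $L_\xi$ is at most
$$|\mathcal X|\,q^{2d}\le rq^{2h+2d}\le\tfrac12q^{2h+4d}=\tfrac12q^{2u}.\qquad∎$$

### 6.4 From Chains to Sentences

A dictionary cannot forbid a pair of adjacent tags. We therefore attach to each tag a *mask* of $u$ field elements, computed by a hash function that depends on the sentence. Along a run, adjacent masks differ in at most one coordinate, so about $q^u$ labels suffice. At a violated constraint the two masks are nearly independent, so about $q^{2u}$ labels are needed.

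**Lemma 4.** *In time $f(\kappa)N^{O(1)}$ one can either conclude that $G$ has no $\kappa$-clique, or construct a corpus of $q^{2u}$ sentences, each of at most $q$ words, such that:*

*(a) if $G$ has a $\kappa$-clique, then $k\le q^{h+15d}$;*

*(b) otherwise, $k\ge q^{2h}/2$.*

*Proof.* **Construction.** Take the chains of Lemma 3. If one of their relations is empty, there is no $\kappa$-clique by Lemma 3(a), and we stop.

Let $\mathcal O$ be the disjoint union of $\Sigma$ and $\Sigma^2$, and put $\Delta=\lceil\log_2|\mathcal O|\rceil$. By (2), $\Delta\le f(\kappa)\log q$. Assign to the objects $o\in\mathcal O$ distinct univariate polynomials $H_o$ over $\mathbb F$, of degree at most $\Delta$ and with constant term zero. There are $q^\Delta\ge|\mathcal O|$ such polynomials.

A tag is a tuple $(i,x,y,s)$ with a *phase* $i\in\{-u,\dots,u\}$, states $x,y\in\Sigma$, and a mask $s\in\mathbb F^u$. For $j\in[u]$, its $j$-th *view* is the object
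$$o_j(i,x,y)=\begin{cases}x&\text{if }j\le-i,\\ y&\text{if }j\le i,\\ (x,y)&\text{otherwise.}\end{cases}$$
All views equal $x$ at phase $-u$, the pair $(x,y)$ at phase $0$, and $y$ at phase $u$. Increasing the phase by one changes one view, whose index is determined by the phase.

For each $\xi=(\alpha_1,\dots,\alpha_u,\beta_1,\dots,\beta_u)\in\mathbb F^{2u}$, create a sentence with one *segment* for each relation $R_1,\dots,R_{\ell-1}$ of $L_\xi$, in this order. Segment $t$ consists of the words $(t,-u),\dots,(t,u)$. The list of word $(t,i)$ consists of the tags $(i,x,y,s)$ with $(x,y)\in R_t$ and
$$s_j=H_{o_j(i,x,y)}(\alpha_j)+\beta_j\qquad\text{for all }j\in[u].\tag{3}$$
A sentence has $(\ell-1)(2u+1)\le q$ words, as $q$ is large. Each list is nonempty and has at most $|\Sigma|^2$ tags. Since $u$ is constant and $q\le2N$, the corpus can be written in the stated time.

**Part (a).** Let $S^*$ be the set from Lemma 3(a). For each $\xi$, choose a run $x_1,\dots,x_\ell$ of $L_\xi$ within $S^*$. Tag all of segment $t$ using the pair $(x_t,x_{t+1})$, with the masks given by (3).

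Within a segment, adjacent masks differ in at most one coordinate, determined by the phase. Across a segment boundary the masks are equal, since all views on both sides equal $x_{t+1}$. A label between two words is therefore determined by its first phase, at most three states of $S^*$, its first mask, and one more field element. There are also at most $2|S^*|^2q^u$ labels at sentence boundaries. Thus, as $q$ is large,
$$k\le(2u+3)\,q^{12d}\,q^{u+1}=(2u+3)\,q^{h+14d+1}\le q^{h+15d}.$$

**Part (b).** Suppose some tagging has $\phi<q^{2h}/2$. Consider one of its labels between two words, with tags $(i,x,y,s)$ and $(i',x',y',s')$. Either $i'=i+1$, or $(i,i')=(u,-u)$. Call the label *faulty* if one of the following holds:

- $i<0$ and $x\ne x'$;
- $0\le i<u$ and $y\ne y'$;
- $i=u$ and $y\ne x'$.

The two tags of a faulty label have different $j$-th views for every $j$. In the first case these views lie in the disjoint sets $\{x,(x,y)\}$ and $\{x',(x',y')\}$. In the second they lie in the disjoint sets $\{y,(x,y)\}$ and $\{y',(x',y')\}$. In the third they are $y$ and $x'$.

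Fix a faulty label, with views $o_j\ne o'_j$. The views are determined by the label alone. If the label occurs anywhere in sentence $\xi$, then (3) gives
$$(H_{o_j}-H_{o'_j})(\alpha_j)=s_j-s'_j\qquad\text{for all }j\in[u].$$
The polynomial on the left is nonzero and has constant term zero, so it is not constant. There are thus at most $\Delta$ choices for each $\alpha_j$, and (3) then determines $\beta_j$. A faulty label therefore occurs in at most $\Delta^u$ sentences. As $q$ is large, $\Delta^u\le q^{4d}$. Hence fewer than $q^{2h+4d}/2=q^{2u}/2$ sentences contain a faulty label.

Let $S$ be the set of states appearing in the tags used. At most $\phi$ tags are used, so $|S|\le2\phi<q^{2h}$. Consider a sentence $\xi$ with no faulty label, and let $(x_t,y_t)\in R_t$ be the pair in the tag of word $(t,0)$. The second state is constant from word $(t,0)$ to word $(t,u)$. It equals the first state at word $(t+1,-u)$, which is constant up to word $(t+1,0)$. So $y_t=x_{t+1}$ for $t<\ell-1$, and $x_1,\dots,x_{\ell-1},y_{\ell-1}$ is a run of $L_\xi$ within $S$.

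Thus $S$ supports $L_\xi$ for more than half of the $\xi$, contradicting Lemma 3(b). ∎

### 6.5 Completing the Proof

*Proof of Theorem 2.* The corpus of Lemma 4 has $q^{2u}\le m\le q^{2u+1}$, and hence $q^{2h}\le m\le q^{2h+5d}$. Recall that $d/h=4/D$ and $D\ge30/\varepsilon$. If $G$ has a $\kappa$-clique, then
$$k\le q^{h+15d}\le m^{1/2+15d/(2h)}=m^{1/2+30/D}\le m^{1/2+\varepsilon}.$$
Otherwise,
$$k\ge q^{2h-d}\ge m\,q^{-6d}\ge m^{1-3d/h}=m^{1-12/D}\ge m^{1-\varepsilon}.$$
Each sentence has at most $q\le m^{1/(2h)}\le m^\varepsilon$ words. A polynomial-time distinguisher would solve Multicolored Clique in time $f(\kappa)N^{O(1)}$, with an exponent independent of $\kappa$. This would give FPT = W[1]. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1/2)$. Unless FPT = W[1], no polynomial-time algorithm for Problem 1, with unrestricted tagsets, has ratio $O(m^{1/2-\varepsilon})$ or $k^{1-\varepsilon}\operatorname{polylog}m$.*

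*Proof.* Put $\delta=\varepsilon/10$. If $k\le m^{1/2+\delta}$, either guarantee yields $\phi\le m^{1-3\delta}\operatorname{polylog}m$, which is less than $m^{1-\delta}$ once $m$ exceeds a constant. Instances with bounded $m$ can be solved in polynomial time by enumeration. We would thus distinguish the two cases of Theorem 2 with parameter $\delta$. ∎

### 6.6 Higher-Order Models

For $g\ge2$, pad each sentence with $g-1$ copies of *start* and $g-1$ copies of *end*. Let $k_g$ be the minimum number of distinct windows of $g$ consecutive tags. The case $g=3$ corresponds to trigram taggers.

**Theorem 3.** *For every fixed $g\ge2$, a tagging with $O(k_g\sqrt m)$ distinct windows can be found in polynomial time. Moreover, Theorem 2 holds with $k_g$ in place of $k$.*

*Proof.* Cut each padded sentence into blocks of $g-1$ positions, filling the last block with further copies of *end*. There are at most $3m$ blocks. Treat each block as a token whose list is the product of its members' lists. For fixed $g$, these lists have polynomial size.

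In an optimal tagging, each block is a prefix of a window or consists only of *end*. So at most $k_g+1$ block values occur. By the proof of Theorem 1, Algorithm 1 tags the blocks with at most $10(k_g+1)\sqrt{3m}$ distinct adjacent pairs. Every window lies within two adjacent blocks, and each such pair contains $g-1$ windows. This proves the upper bound.

For the lower bound, use the corpus of Lemma 4, choosing $D\ge g$ as well. Every bigram is a suffix of a window, so $k_g\ge k$ and part (b) carries over. In the tagging of part (a), a window meets at most two segments, since $g\le2u+1$. It is determined by its pattern of phases and boundary tags, at most three states of $S^*$, its first mask, and at most $g-1$ further field elements. As $g\le d$ and $q$ is large,
$$k_g\le O(q^{12d+u+g-1})\le q^{h+15d}.$$
The calculation in Section 6.5 now applies unchanged. ∎

## 7 Discussion and Conclusion

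Minimum Label Cover admits an $O(\sqrt m)$ approximation with no feasibility assumption, which is polynomially better than the worst case of MLC. Unless FPT = W[1], no polynomial-time algorithm improves the exponent on general inputs.

These are worst-case results about model size, and we make no claim about tagging accuracy. The tagsets in our hard instances are not bounded by any fixed polynomial in $m$, and they are far more ambiguous than natural dictionaries. The lower bound is therefore compatible with the near-optimal models that Ravi et al. (2014) report on English text. We leave open whether the exponent $1/2$ remains optimal for tagsets of size polynomial in $m$, and whether its optimality follows from P $\ne$ NP alone.
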